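# Federated Neural Bandits: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The *federated neural-upper confidence bound* (FN-UCB) algorithm of Dai et al. (2023) mixes two UCBs, one built from shared statistics and one from an averaged neural network (NN). Its published analysis imports a series of lemmas on NN training and separately bounds the regret of good and bad epochs. This paper replaces that analysis with three short arguments: gradient descent is a perturbed contraction, the mixing weight bounds the second confidence width pointwise, and a trace inequality sums the first width over all epochs at once. We obtain the stated regret $\widetilde O(\tilde d\sqrt{TN}+\tilde d_{\max}N\sqrt T)$ for the unmodified algorithm with $N$ agents and $T\ge N$ iterations. For $N>T$ the bound has an additional term $\tilde dN$, which the original calculation also produces but then drops. We show by example that the statement without this term is false in general.

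## 1 Introduction

A contextual bandit agent repeatedly chooses one of $K$ feature vectors and observes a noisy reward. Linear UCB (Abbasi-Yadkori et al., 2011) chooses by adding a confidence width to a ridge regression estimate. Neural UCB (Zhou et al., 2020) and Neural TS (Zhang et al., 2021) predict with a wide NN instead, and are analyzed through the *neural tangent kernel* (NTK) of Jacot et al. (2018).

In *federated* contextual bandits, $N$ agents learn one reward function while keeping their observations to themselves. Wang et al. (2020) showed that Linear UCB agents need only pool their sufficient statistics when a determinant test fires. Dai et al. (2023) combined this mechanism with the averaging of locally trained NNs. The main theorem for their algorithm, FN-UCB, is the regret bound

$$R_T=\widetilde O\big(\tilde d\sqrt{TN}+\tilde d_{\max}N\sqrt T\big),\tag{1}$$

where $\tilde d$ and $\tilde d_{\max}$ are effective dimensions (Sec. 2). Theirs is the only earlier analysis of FN-UCB that we know of. Related works are discussed in App. A.

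Any such analysis has to control the trained NNs and the two confidence widths. This paper simplifies each of these steps.

| Step | Dai et al. (2023) | This paper |
|---|---|---|
| Trained NNs | Three imported lemmas, including a convergence result for gradient descent | One induction (Lemma 1) |
| Width of $\mathrm{UCB}^b$ | Transfer to other agents' contexts, then an elliptical potential for each agent | A minimum is at most an average (Lemma 3) |
| Width of $\mathrm{UCB}^a$ | A fictitious sequential agent, a norm comparison lemma, and separate analyses of good and bad epochs | One inequality summed over epochs (Lemma 4) |

We import only two general properties of wide ReLU networks near initialization and the usual self-normalized bound (App. B). All three also underlie the original proof, and none concerns training, communication or regret.

## 2 Background and Problem Setting

In iteration $t\in[T]$, agent $i\in[N]$ is offered a set $\mathcal X_{t,i}\subset\mathcal X\subset\mathbb R^d$ of $K$ contexts. It chooses $x_{t,i}$ and observes $y_{t,i}=h(x_{t,i})+\xi_{t,i}$, where $|h|\le1$. The $n=TKN$ contexts are fixed in advance, as the NTK concentration used by Dai et al. requires. We order the observations lexicographically in $(t,i)$, and each $\xi_{t,i}$ is $R$-sub-Gaussian given the past. The regret is

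$$R_T=\sum_{t,i}r_{t,i},\qquad r_{t,i}=\max_{x\in\mathcal X_{t,i}}h(x)-h(x_{t,i}).$$

Let $f(x;\theta)$ be a ReLU network of width $m$ and depth $L\ge2$, with parameter gradient $g(x;\theta)$ and shared initialization $\theta_0$ (App. B). Write $\phi(x)=g(x;\theta_0)/\sqrt m$ and $\phi_{t,i}=\phi(x_{t,i})$. Let $\mathbf H$ be the NTK matrix of all contexts, $\mathbf H_i$ its submatrix for agent $i$, and $\mathbf h$ the vector of all mean rewards. With $\lambda=1+2/T$, the effective dimensions are

$$\tilde d=\frac{\log\det(I+\mathbf H/\lambda)}{\log(1+TKN/\lambda)},\qquad \tilde d_{\max}=\max_i\frac{\log\det(I+\mathbf H_i/\lambda)}{\log(1+TK/\lambda)}.$$

We abbreviate

$$\Gamma_a=2+\tilde d\log(1+TKN/\lambda),\qquad \Gamma_b=2+\tilde d_{\max}\log(1+TK/\lambda).$$

As in Dai et al., $R$ and $B\ge\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$ are positive constants. The notation $\widetilde O$ hides logarithms of $T,K,N$ and $1/\delta$.

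**Assumption 1.** $\mathbf H\succeq\lambda_0I$ for some $\lambda_0>0$, and every context is a unit vector whose two halves are equal.

## 3 The FN-UCB Algorithm

We restate the algorithm of Dai et al. through the quantities it computes.

### 3.1 Overview

Communication rounds divide $[T]$ into *epochs*. Epoch $p$ consists of iterations $s_p+1,\dots,s_p+E_p$. A set of observations has a design matrix $V=\lambda I+\sum\phi\phi^\top$ and a ridge estimate $V^{-1}\sum y\phi$. Three such sets are used.

- $V_p$ uses all observations of epochs $1,\dots,p$, with $V_0=\lambda I$.
- $(\overline V_{t,i},\bar u_{t,i})$ uses all observations of the epochs completed before $t$, together with agent $i$'s later observations before $t$.
- $(V^{\rm loc}_{s,j},u^{\rm loc}_{s,j})$ uses the first $s$ observations of agent $j$.

Agent $i$ chooses the context that maximizes $(1-\alpha_t)\mathrm{UCB}^a_{t,i}+\alpha_t\mathrm{UCB}^b_t$. A communication round follows iteration $t$ of epoch $p$ exactly when, for some $i$,

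$$(t-s_p)\log\frac{\det(\overline V_{t,i}+\phi_{t,i}\phi_{t,i}^\top)}{\det V_{p-1}}>D.\tag{2}$$

In a communication round after iteration $s$, each agent $j$ runs $J$ steps of gradient descent from $\theta_0$, with step size $\eta$, on

$$\tfrac12\sum_{\tau\le s}\big(f(x_{\tau,j};\theta)-y_{\tau,j}\big)^2+\tfrac12m\lambda\|\theta-\theta_0\|^2 .$$

The server averages the $N$ results to obtain $\theta^{\rm sync}_s$.

### 3.2 The Two Upper Confidence Bounds

Let $s$ be the last communication time before $t$. Define the widths

$$w^a_{t,i}(x)=\|\phi(x)\|_{\overline V_{t,i}^{-1}},\qquad w^b_t(x)=\frac1N\sum_j\|\phi(x)\|_{(V^{\rm loc}_{s,j})^{-1}}.$$

The two UCBs are

$$\mathrm{UCB}^a_{t,i}(x)=\langle\phi(x),\bar u_{t,i}\rangle+\beta_aw^a_{t,i}(x),\qquad \mathrm{UCB}^b_t(x)=f(x;\theta_s^{\rm sync})+\beta_bw^b_t(x).$$

The radii, written $\sqrt\lambda\,\nu_{TKN}$ and $\sqrt\lambda\,\nu_{TK}$ by Dai et al., are

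$$\beta_a=\sqrt\lambda\Big(B+R\sqrt{\Gamma_a+2\log(3/\delta)}\Big),\qquad \beta_b=\sqrt\lambda\Big(B+R\sqrt{\Gamma_b+2\log(3N/\delta)}\Big).$$

### 3.3 Weight between the Two UCBs

If a communication round follows iteration $s$, then

$$\alpha_{s+1}=\min_j\frac{\min_{x\in\mathcal X}\|\phi(x)\|_{(V^{\rm loc}_{s,j})^{-1}}}{\max_{x\in\mathcal X}\|\phi(x)\|_{(V^{\rm loc}_{s,j})^{-1}}}.\tag{3}$$

The main theorem of Dai et al. concerns the version with $\alpha_t=0$ in all other iterations. Their *general* version keeps the weight (3) for the whole epoch.

## 4 Theoretical Analysis

### 4.1 Theoretical Results

**Regret Upper Bound.** The following result is proved in App. C.

**Theorem 1.** *Let $\delta\in(0,1)$ and $0<D=O(T/(N\tilde d))$. Let $\eta=C_4(m\lambda+mTL)^{-1}$ for any $C_4\in(0,1]$, and take $J=\widetilde O(TL/(\lambda C_4))$ as in App. C.1. If Assumption 1 holds and $m\ge\mathrm{poly}(T,K,N,L,\log(1/\delta),1/\lambda_0)$, then with probability at least $1-\delta$,*

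$$R_T=\widetilde O\big(\tilde d\sqrt{TN}+\tilde d_{\max}N\sqrt T+\tilde dN\big).$$

*In particular, (1) holds whenever $N\le T$, and also whenever $\tilde d\le\tilde d_{\max}\sqrt T$.*

The last term is not a cost of the simpler proof. It appears as $4\overline RN$ in App. C.5 of Dai et al. and is omitted from the next line there. Their argument follows Wang et al. (2020), who assume more iterations than agents. Without some such condition, (1) is false (App. F).

**Proposition 1.** *There are instances satisfying Assumption 1 with $N=T^2$, $\tilde d=O(T)$ and $\tilde d_{\max}=O(1)$ on which, for every $D$ and all sufficiently large $m$, $R_T=\Omega(T^3)$ with probability at least $1-\delta$. On these instances (1) would give $\widetilde O(T^{5/2})$.*

Theorem 1 also holds for the general version of FN-UCB (App. G), for which Dai et al. need an additional assumption on the contexts.

**Communication Complexity.** The second theorem of Dai et al. follows from one use of Cauchy–Schwarz (App. D).

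**Theorem 2.** *With $m$ as above, with probability at least $1-\delta$ there are $C_T\le\sqrt{T\Gamma_a/D}$ communication rounds. For $D=\Theta(T/(N\tilde d))$ this is $\widetilde O(\tilde d\sqrt N)$.*

### 4.2 Proof Sketch

**Firstly**, the regularizer makes a gradient step a contraction towards the local ridge estimate, up to a small error. The averaged NN is therefore within $1/T$ of the averaged ridge prediction. By optimism, it remains to sum $\alpha_tw^b$ and $w^a$.

**Secondly**, (3) bounds $\alpha_tw^b$ by the average of the agents' *smallest* local widths. An agent's squared widths at its own $s$ observations sum to at most $\Gamma_b$, so its smallest width is at most $\sqrt{\Gamma_b/s}$. This gives the term $\tilde d_{\max}N\sqrt T$.

**Thirdly**, we charge epoch $p$ to the number $q_p=\min\{1,\operatorname{tr}(V_{p-1}^{-1}(V_p-V_{p-1}))\}$. These numbers sum to at most $2\Gamma_a$, which gives the other two terms.

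One further point is absent from the original proof. Lemma 3 of Dai et al. applies the self-normalized bound once to all agents, although their data sets are not nested. A union bound repairs this if $\log(3/\delta)$ is replaced by $\log(3TN/\delta)$ in $\beta_a$. App. E shows that the published $\beta_a$ also suffices, so the algorithm need not be changed.

## 5 Conclusion

The regret bound of FN-UCB follows from a contraction, an averaging inequality and a trace potential. The same argument covers the general version of the algorithm, and shows that a correction to (1) is needed when agents greatly outnumber iterations.

## A Related Works

**Federated Bandits.** The test (2), and the observation that it caps an agent's total width in an epoch, are due to Wang et al. (2020). Their division into good and bad epochs is reused by Li and Wang (2022), Dai et al. (2023) and Fan et al. (2023). Lemma 4 keeps the cap, and all that remains of the division is the truncation in $q_p$. The trace form (7) of the elliptical potential is known from multinomial logistic bandits (Lee et al., 2024, Lemma 23).

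He et al. (2022) analyze a different, asynchronous protocol, and point out that partly shared data need not fit one filtration. Chan et al. (2021) study burn-in terms like $\tilde dN$ in parallel bandits.

**Neural and Kernelized Bandits.** The estimates (4) and (5), and the idea of comparing a trained NN with ridge regression, come from Zhou et al. (2020). We reprove what we need of them, and Lemma 1 uses neither an auxiliary gradient descent sequence nor a bound on the training loss. Comparing an extreme posterior variance with an average, as in Lemma 3, is familiar from kernelized bandits (e.g., Li and Scarlett, 2022). App. E uses the method of mixtures (Robbins, 1970; Abbasi-Yadkori et al., 2011) with a reweighted prior.

## B More Background

**The NN.** The network is $f(x;\theta)=\sqrt m\,\mathbf W_L\mathrm{ReLU}(\mathbf W_{L-1}\cdots\mathrm{ReLU}(\mathbf W_1x))$. At initialization, each hidden layer has the form $\mathrm{diag}(\mathbf W,\mathbf W)$, where $\mathbf W$ has independent $\mathcal N(0,4/m)$ entries. The last layer is $(\mathbf w^\top,-\mathbf w^\top)$, where $\mathbf w$ has independent $\mathcal N(0,2/m)$ entries. By symmetry, $f(x;\theta_0)=0$ at every context.

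**The NTK Matrix.** $\mathbf H$ is the limit as $m\to\infty$ of the Gram matrix $\mathbf G=[\langle\phi(x),\phi(x')\rangle]$ of the contexts. Start from $\widetilde{\mathbf H}^{(1)}=\Sigma^{(1)}=[\langle x,x'\rangle]$ and, with $v\sim\mathcal N(0,\Sigma^{(l)})$, set

$$\Sigma^{(l+1)}=2\,\mathbb E\big[\mathrm{ReLU}(v)\mathrm{ReLU}(v)^\top\big],\qquad \widetilde{\mathbf H}^{(l+1)}=2\widetilde{\mathbf H}^{(l)}\odot\mathbb E\big[\mathbb 1_{v>0}\mathbb 1_{v>0}^\top\big]+\Sigma^{(l+1)}.$$

Dai et al. write $\mathbf H=(\widetilde{\mathbf H}^{(L)}+\Sigma^{(L)})/2$. This is the limit when the off-diagonal blocks are held at zero. If they are also parameters, the limit is $\widetilde{\mathbf H}^{(L)}$. Our proof covers both conventions.

In both, $\mathbf H$ has a constant diagonal $\kappa\in[3/2,L]$, so $\Gamma_a=\widetilde O(\tilde d)$ and $\Gamma_b=\widetilde O(\tilde d_{\max})$. Also $\mathbf H\succeq\Sigma^{(L)}\succeq\mathbf 1\mathbf 1^\top/\pi$, since the ReLU of a standard Gaussian has mean $(2\pi)^{-1/2}$.

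**Fact 1** (Arora et al., 2019, Theorem 3.1; Allen-Zhu et al., 2019, Theorem 5; for this initialization, Zhou et al., 2020, Lemmas B.1 and B.5). *Fix $n$ unit vectors with equal halves, $\varepsilon\in(0,1)$ and $\rho\ge1$. If $m\ge\mathrm{poly}(n,L,\rho,1/\varepsilon,\log(1/\delta))$, then with probability at least $1-\delta/6$,*

$$\|\mathbf G-\mathbf H\|_2\le\varepsilon\qquad\text{and}\qquad\big\|g(x;\theta_0+u/\sqrt m)/\sqrt m-\phi(x)\big\|\le\varepsilon$$

*for each of these vectors $x$ and all $\|u\|\le\rho$.*

The second inequality is the published bound $\|g(x;\theta)-g(x;\theta_0)\|\le C\tau^{1/3}L^3\sqrt{\log m}\,\|g(x;\theta_0)\|$ on the ball $\|\theta-\theta_0\|\le\tau$, with $\tau=\rho/\sqrt m$. For polynomial $m$, this $\tau$ is in the admissible range, which is $(mL)^{-3/2}\lesssim\tau\lesssim L^{-9/2}$ up to logarithms.

**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_k$ be predictable vectors and $\xi_k$ conditionally $R$-sub-Gaussian. With probability at least $1-\delta'$, all partial sums $S=\sum\xi_k\phi_k$ and $V=\lambda I+\sum\phi_k\phi_k^\top$ satisfy*

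$$\|S\|^2_{V^{-1}}\le R^2\big(\log\det(V/\lambda)+2\log(1/\delta')\big).$$

## C Proof of Regret Upper Bound (Theorem 1)

### C.1 Conditions on the Width $m$

Set

$$Y=1+R\sqrt{2\log(12TN/\delta)},\qquad\rho=3Y\sqrt T,$$

$$\varepsilon=\min\Big\{\frac{\lambda_0}9,\frac1n,\frac1{12T^2L^2\rho}\Big\},\qquad J=\Big\lceil\frac{\lambda+TL}{C_4\lambda}\log(TL\rho)\Big\rceil .$$

Any larger $J$ also works. Take $m$ as in Fact 1, and from now on fix a $\theta_0$ satisfying its conclusion. Then $\|\phi(x)\|^2\le L+1\le\min\{2L,L^2\}$ at every context.

Let $\Phi$ have the $n$ context features as columns, and put $u^*=\Phi\mathbf G^{-1}\mathbf h$. Since $\mathbf G\succeq\frac89\mathbf H$,

$$h(x)=\langle\phi(x),u^*\rangle\ \text{ at every context},\qquad\|u^*\|=\sqrt{\mathbf h^\top\mathbf G^{-1}\mathbf h}\le\tfrac34B.\tag{4}$$

Next, $I+\mathbf G/\lambda\preceq(1+1/n)(I+\mathbf H/\lambda)$, and this passes to principal submatrices. Put $V_{\rm all}=\lambda I+\Phi\Phi^\top$, which dominates every design matrix. The identity $\det(I+AA^\top)=\det(I+A^\top A)$ gives

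$$\log\det(V_{\rm all}/\lambda)\le\Gamma_a,\qquad\log\det(V^{\rm loc}_{s,j}/\lambda)\le\Gamma_b.\tag{5}$$

### C.2 Validity of the Upper Confidence Bounds

By the sub-Gaussian tail bound, all $|y_{t,i}|\le Y$ with probability at least $1-\delta/6$.

**Lemma 1.** *If all $|y_{t,i}|\le Y$, then for every communication time $s$ and context $x$,*

$$\Big|f(x;\theta^{\rm sync}_s)-\frac1N\sum_j\langle\phi(x),u^{\rm loc}_{s,j}\rangle\Big|\le\frac1T .$$

*Proof.* Write $F_x(u)=f(x;\theta_0+u/\sqrt m)$. This function is locally Lipschitz and vanishes at $0$. On the ball $\|u\|\le\rho$, Fact 1 gives $\|\nabla F_x(u)-\phi(x)\|\le\varepsilon$, and hence $|F_x(u)-\langle\phi(x),u\rangle|\le\varepsilon\rho$.

Fix an agent, with local design matrix $V$ and ridge estimate $\hat u$. Comparing the ridge objective at $\hat u$ and at $0$ shows that $\|\hat u\|\le Y\sqrt T=\rho/3$. In the variable $u$, the gradient of the training loss is $V(u-\hat u)+e(u)$, where

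$$e(u)=\sum_{(x,y)}\Big[\big(F_x(u)-\langle\phi(x),u\rangle\big)\nabla F_x(u)+\big(\langle\phi(x),u\rangle-y\big)\big(\nabla F_x(u)-\phi(x)\big)\Big]$$

and the sum runs over the agent's observations. On the ball,

$$\|e(u)\|\le T\big[2L\varepsilon\rho+(L\rho+Y)\varepsilon\big]\le4TL\rho\varepsilon\le\frac1{3TL}.$$

With $\zeta=m\eta\le1/(\lambda+TL)$, gradient descent starts at $u_0=0$ and satisfies

$$u_{k+1}-\hat u=(I-\zeta V)(u_k-\hat u)-\zeta e(u_k).$$

The spectrum of $V$ lies in $[\lambda,\lambda+2TL]$, so $\|I-\zeta V\|\le1-\zeta\lambda$. Since $\lambda\ge1$, induction gives

$$\|u_k-\hat u\|\le(1-\zeta\lambda)^k\frac\rho3+\frac1{3TL}.$$

The induction continues because this bound implies $\|u_k\|\le2\rho/3+1\le\rho$. By the choice of $J$, $\|u_J-\hat u\|\le2/(3TL)$.

The average of the agents' final iterates also lies in the ball. The error in the lemma is therefore at most $\varepsilon\rho+L\cdot2/(3TL)\le1/T$. ∎

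Call $(t,i)$ *exceptional* if $\|\bar u_{t,i}-u^*\|_{\overline V_{t,i}}>\beta_a$, and let $Z$ be the number of exceptional pairs.

**Lemma 2.** *Each of the following holds with probability at least $1-\delta/3$.*

*(a) $\|u^{\rm loc}_{s,j}-u^*\|_{V^{\rm loc}_{s,j}}\le\beta_b$ for all $s$ and $j$.*

*(b) $Z=O(N\sqrt T\log(2n))$.*

*Proof.* By (4), a ridge estimate with design matrix $V$ and noise sum $S=\sum\xi\phi$ satisfies $\hat u-u^*=V^{-1}(S-\lambda u^*)$. Thus

$$\|\hat u-u^*\|_V\le\|S\|_{V^{-1}}+\tfrac34\sqrt\lambda B.\tag{6}$$

Part (a) follows from (5) and Fact 2, applied to each agent with $\delta'=\delta/(3N)$.

For (b), let *branch* $(p,i)$ consist of all observations before epoch $p$, followed by those of agent $i$ alone. Whether an observation belongs to a branch is known before its noise is drawn. For $t$ in epoch $p$, the estimate $\bar u_{t,i}$ uses a prefix of branch $(p,i)$. There are at most $TN$ branches, so with $\log(3TN/\delta)$ in $\beta_a$, Fact 2 would give $Z=0$. For the published $\beta_a$, the count is carried out in App. E. ∎

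### C.3 Upper Bounds on the Two Widths

**Lemma 3.** *If a communication round follows iteration $s$, then $\alpha_{s+1}w^b_{s+1}(x)\le\sqrt{\Gamma_b/s}$ for all $x\in\mathcal X$.*

*Proof.* Fix $j$ and let $V=V^{\rm loc}_{s,j}$. By (3), the inequality $1-1/z\le\log z$, and (5),

$$\alpha_{s+1}^2\|\phi(x)\|^2_{V^{-1}}\le\min_{x'\in\mathcal X}\|\phi(x')\|_{V^{-1}}^2\le\frac1s\sum_{\tau\le s}\|\phi_{\tau,j}\|^2_{V^{-1}}=\frac{\operatorname{tr}(I-\lambda V^{-1})}s\le\frac{\Gamma_b}s .$$

Take square roots and average over $j$. ∎

For the other width, note that $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$, and $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$. By telescoping, any chain $0\prec A_0\preceq\dots\preceq A_\ell$ satisfies

$$\sum_{k=1}^\ell\min\big\{1,\operatorname{tr}\big(A_{k-1}^{-1}(A_k-A_{k-1})\big)\big\}\le2\log\frac{\det A_\ell}{\det A_0}.\tag{7}$$

**Lemma 4.** *Write $w_{t,i}=w^a_{t,i}(x_{t,i})$. For $\beta\ge1$ and $M=N(1+\beta\sqrt{2D})$,*

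$$\sum_{t,i}\min\{1,\beta w_{t,i}\}\le\beta\sqrt{2TN\Gamma_a}+2M\Gamma_a.$$

*Proof.* Let $c_p$ be the contribution of epoch $p$ to the sum. Put $Q_p=\operatorname{tr}(V_{p-1}^{-1}(V_p-V_{p-1}))$ and $q_p=\min\{1,Q_p\}$. Since $\overline V_{t,i}\succeq V_{p-1}$, the squared widths of the epoch sum to at most $Q_p$. Hence $c_p\le\beta\sqrt{NE_pQ_p}$.

The test (2) did not fire before the last iteration of the epoch, so for every $i$,

$$(E_p-1)\log\frac{\det\overline V_{s_p+E_p,i}}{\det V_{p-1}}\le D.\tag{8}$$

Apply (7) to agent $i$'s matrices $\overline V_{t,i}$ in this epoch. By Cauchy–Schwarz and (8), its first $E_p-1$ values of $\min\{1,w_{t,i}\}$ sum to at most $\sqrt{2D}$. Its last iteration adds at most $1$ to $c_p$. Hence $c_p\le M$.

Using the first bound if $Q_p\le1$ and the second otherwise, we get

$$c_p\le\beta\sqrt{NE_pq_p}+Mq_p .$$

Now $\sum_pE_p=T$, and $\sum_pq_p\le2\Gamma_a$ by (7) and (5). Sum over $p$ and apply Cauchy–Schwarz. ∎

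### C.4 Final Regret Upper Bound

Fact 1, the bound on the $|y_{t,i}|$, and both parts of Lemma 2 hold together with probability at least $1-\delta$. On this event, let $(t,i)$ be a pair that is not exceptional. By (4) and Lemmas 1 and 2, at every context

$$0\le\mathrm{UCB}^a_{t,i}-h\le2\beta_aw^a_{t,i},\qquad-\frac1T\le\mathrm{UCB}^b_t-h\le2\beta_bw^b_t+\frac1T,$$

where the second statement is needed only when $\alpha_t>0$. Since $x_{t,i}$ maximizes the weighted UCB and $r_{t,i}\le2$,

$$r_{t,i}\le2\min\{1,\beta_aw_{t,i}\}+2\beta_b\alpha_tw^b_t(x_{t,i})+2/T .$$

An exceptional pair costs at most $2$. Apply Lemma 4 with $\beta=\max\{1,\beta_a\}$, and Lemma 3 with $\sum_{s\le T}s^{-1/2}\le2\sqrt T$. This gives

$$R_T\le2\beta\sqrt{2TN\Gamma_a}+4N\Gamma_a\big(1+\beta\sqrt{2D}\big)+4\beta_bN\sqrt{T\Gamma_b}+2N+2Z .$$

Substituting $\beta=\widetilde O(\tilde d^{1/2})$, $\beta_b=\widetilde O(\tilde d_{\max}^{1/2})$, $D=O(T/(N\tilde d))$ and Lemma 2(b) proves Theorem 1. ∎

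## D Proof of Upper Bound on Communication Complexity (Theorem 2)

If epoch $p$ ends with a communication round, then (2) implies $E_p\log(\det V_p/\det V_{p-1})>D$. By Cauchy–Schwarz and (5),

$$C_T\sqrt D\le\sum_p\sqrt{E_p\log(\det V_p/\det V_{p-1})}\le\sqrt{T\Gamma_a}.\qquad∎$$

## E Keeping the Published Radius (Lemma 2(b))

The NTK has a large constant component, and we use it to improve the failure probability in Fact 2.

**Step 1: One Branch.** Let $\psi=\Phi\mathbf 1/\sqrt n$. Then $\psi\psi^\top\preceq V_{\rm all}$ and $\|\psi\|^2=\mathbf 1^\top\mathbf G\mathbf 1/n\ge n/\pi-\varepsilon\ge n/4$. Along a branch with running sums $S$ and $V$, the process

$$\mathcal M=\mathbb E_{v\sim\mathcal N(0,I/\lambda)}\left[\frac{\exp\big(\langle v,S\rangle/R-\frac12v^\top(V-\lambda I)v\big)}{1+|\langle v,\psi\rangle|}\right]$$

is a mixture of nonnegative supermartingales. With $\sigma=\|\psi\|/\sqrt\lambda\ge\sqrt{n/12}$, its initial value satisfies

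$$\mathcal M_0\le\int_0^1\frac{dx}{1+\sigma x}+\frac1{1+\sigma}=O\Big(\frac{\log(2n)}{\sqrt n}\Big).$$

Put $z=\|S\|_{V^{-1}}/R$ and $\chi=\max\{1,\|\psi\|_{V^{-1}}\}$. All eigenvalues of $V^{-1/2}V_{\rm all}V^{-1/2}$ are at least $1$, and the largest is at least $\chi^2$. So (5) gives $\chi^2\det(V/\lambda)\le e^{\Gamma_a}$. Completing the square and applying Jensen's inequality,

$$\mathcal M=\frac{e^{z^2/2}}{\sqrt{\det(V/\lambda)}}\;\mathbb E_{v\sim\mathcal N(V^{-1}S/R,\,V^{-1})}\frac1{1+|\langle v,\psi\rangle|}\ \ge\ \frac{e^{z^2/2}}{\sqrt{\det(V/\lambda)}\;\chi(z+2)}\ \ge\ \frac{e^{(z^2-\Gamma_a)/2}}{z+2}.$$

The last expression is increasing for $z\ge1$. By (6), an exceptional pair forces $z>z_0+c$, where $z_0=\sqrt{\Gamma_a+2\log(3/\delta)}$ and $c=B/(4R)$. By the maximal inequality for nonnegative supermartingales, this happens on a given branch with probability at most

$$\delta\mathcal M_0(z_0+c+2)e^{-cz_0}=O\Big(\frac{\delta\mathcal M_0}{z_0}\Big)=O\Big(\frac{\delta\log(2n)}{\sqrt{TN\Gamma_a}}\Big).\tag{9}$$

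**Step 2: All Branches.** By App. D there are at most $\bar P=\min\{T,1+\sqrt{T\Gamma_a/D}\}$ epochs. To bound their lengths, note that every context has $\|\phi(x)\|^2$ within $1/2$ of $\kappa\ge3/2$. Therefore

$$\|\phi(x)\|^2_{V_{p-1}^{-1}}\ge\frac{\kappa-1/2}{\lambda+Ns_p(\kappa+1/2)}\ge\frac1{3+2Ns_p}.$$

Combining (8) with the case $\ell=1$ of (7) gives

$$(E_p-1)\min\Big\{1,\frac{E_p-1}{3+2Ns_p}\Big\}\le2D.\tag{10}$$

The minimum is at least $(E_p-1)/(5NT)$, so $E_p\le\bar E=\min\{T,1+\sqrt{10DNT}\}$. Consequently

$$\bar P\bar E\le2T+(\bar P-1)(\bar E-1)=O\big(T\sqrt{N\Gamma_a}\big).$$

Each of the at most $N\bar P$ branches accounts for at most $\bar E$ exceptional pairs. By (9), $\mathbb EZ=O(\delta N\sqrt T\log(2n))$, and Markov's inequality finishes the proof. ∎

## F Failure of the Two-Term Bound for Many Agents (Proposition 1)

Take $L=K=2$, $N=T^2$, $B=2$, $R=1$ and zero noise, with $\delta$ fixed and $T$ large. The NTK is $k(\langle x,x'\rangle)$ for a continuous function $k$ with $k(-1)=0$, $k(0)=1/\pi$ and $k(1)=\kappa$. Put $\gamma=(\log T)/T$, and choose $c\in(0,1)$ with $k(c)=\kappa-\gamma$.

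Choose unit vectors $x^\star,x^\perp,x^{(1)},\dots,x^{(T)}$ with equal halves, so that distinct $x^{(t)}$ have inner product $c$ and all other pairs are orthogonal. Let $h=k(\langle x^\star,\cdot\rangle)/\kappa$. Its absolute value and its RKHS norm are at most $1$, so $B=2$ is admissible. In iteration $t$, offer every agent $\{x^\star,x^{(t)}\}$, whose reward gap exceeds $3/4$. Let $\mathcal X$ consist of the contexts and $\pm x^\perp$.

**Step 1: Exact Kernel Features.** Suppose first that $\langle\phi(x),\phi(x')\rangle=k(\langle x,x'\rangle)$ on $\mathcal X$. We may then write $\phi(x^{(t)})=v+\sqrt\gamma e_t$, where the $e_t$ are orthonormal and orthogonal to $v$ and $\phi(x^\star)$. It follows that

$$\Gamma_b\le2+T\gamma+2\log(1+T\kappa),\qquad T\log(1+N\gamma/\lambda)\le\Gamma_a\le2+(T+1)\log(1+n\kappa).$$

Thus $\Gamma_b=O(\log T)$ and $\Gamma_a=\Theta(T\log T)$, which gives the claimed effective dimensions.

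The vector $\phi(x^\perp)-\phi(-x^\perp)$ has squared norm $2\kappa$ and is orthogonal to all context features. So one of $\pm x^\perp$ has squared local width at least $\kappa/(2\lambda)$. A context that the agent has observed has squared local width at most $\kappa/(\lambda+\kappa)$. Hence $\alpha_t^2\le2\lambda/(\lambda+\kappa)<0.9$.

Without noise, all ridge predictions are $O(1)$. The estimate of Lemma 1 then gives $|\mathrm{UCB}^b_t|=O(\sqrt{\log T})$. Suppose agent $i$ has chosen $x^\star$ at least $T/2$ times before iteration $t$. Since $e_t$ is orthogonal to all earlier data,

$$\mathrm{UCB}^a_{t,i}(x^{(t)})-\mathrm{UCB}^a_{t,i}(x^\star)\ge\beta_a\big(\sqrt{\gamma/\lambda}-\sqrt{2/T}\big)-O(1)=\Omega(\log T).$$

The agent therefore chooses $x^{(t)}$. So no agent chooses $x^\star$ more than $\lceil T/2\rceil$ times, and $R_T\ge\frac34N\lfloor T/2\rfloor$.

**Step 2: Distinct Contexts and Finite Width.** Fix $T$. Move the $n$ contexts slightly, among unit vectors with equal halves, so that no two are parallel. The two-layer NTK matrix of pairwise non-parallel vectors is positive definite (Du et al., 2019, Theorem 3.1), so Assumption 1 holds.

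There are finitely many histories of choices and communication times. For each, the ridge predictions, widths and weights are continuous in $\mathbf h$ and in the Gram matrix of the features on $\mathcal X$. Likewise $\Gamma_a$ and $\Gamma_b$ are continuous in $\mathbf H$. Take the displacement small enough, and then $m$ large enough. By Fact 1 and Lemma 1, the estimates of Step 1 then hold with probability at least $1-\delta$. ∎

## G Extended Analysis for the General Algorithm

Suppose the weight (3) is kept for the whole epoch. Lemmas 1, 2 and 4 are unaffected, and Lemma 3 gives $\alpha_tw^b_t\le\sqrt{\Gamma_b/s_p}$ throughout epoch $p\ge2$. It remains to show that $\sum_{p\ge2}E_p/\sqrt{s_p}=\widetilde O(\sqrt T)$.

Epochs with $E_p\le s_p$ contribute at most $\sum_t\sqrt{2/t}\le2\sqrt{2T}$. Every other epoch at least doubles the elapsed time, so there are at most $\log_2T$ of them. The first firing of (2) shows that $D\le s_p\Gamma_a$ for $p\ge2$, and (10) gives $E_p\le1+2D+\sqrt{10DNs_p}$. Each such epoch therefore contributes at most

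$$1+2\sqrt{D\Gamma_a}+\sqrt{10DN}=\widetilde O(\sqrt T).$$

Hence Theorem 1 holds for the general algorithm under the same assumptions. ∎
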